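# Intervention without Information Revelation: A Tight Worst-Case Guarantee for Flow Control with Concave Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager who cannot charge money wants self-interested users to share a congested resource so as to maximize the geometric mean of their utilities. When valuations are private, the optimum available with compliant users is in general out of reach. We ask what fraction of it can be guaranteed. Valuations are arbitrary nondecreasing concave functions, and the effect of congestion is known. An intervention device may discard a fraction of each user's traffic, which lowers that user's utility in proportion. We construct one dropping rule that uses no reports and no prior, together with a constant $\rho\approx0.857$ defined by a differential equation. In networks with log-concave congestion, every equilibrium of price-taking users attains a fraction $\rho$ of the optimum. For flow control at a single server we treat fully strategic users. With any $n\ge2$ users, pure Nash equilibria exist and all of them attain $\rho$. With independent private types, every Bayesian Nash equilibrium attains $\rho-o(1)$ with high probability as $n\to\infty$. A variant with reports is truthful in dominant strategies and attains $\rho-o(1)$ in expectation at every type profile. Conversely, there are i.i.d. priors under which no mechanism without payments exceeds $\rho+\varepsilon$ for large $n$. Thus, in large single-server systems, neither communication nor knowledge of an i.i.d. prior improves the worst case.

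## I. Introduction

The right way to share a link, a server or a channel depends on how much each user gains from it, and usually only that user knows. A manager who simply asks will hear that everybody needs more. A manager who simply issues instructions will be ignored. Prices address both difficulties, but many networks have no way to collect them.

*Intervention* [3] replaces prices with a device that acts inside the system. Canzian, Xiao, Zame, Zorzi and van der Schaar [1] combined it with Myerson's coordination mechanisms [2]. They gave conditions under which the manager can reach its *benchmark*, the optimum with compliant users. In their flow control application this is impossible when the possible types are close together. Since the optimal mechanism appeared hard to compute, they proposed two suboptimal schemes, one of which uses no reports, and evaluated them numerically. Two questions remain. How much of the benchmark can intervention always secure? How much of that requires communication?

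In this paper we answer both questions, in the worst case, for large flow control systems with concave valuations. We keep the objective of [1], the expected geometric mean of the utilities. The device of [1] can only add traffic. Ours can also drop the traffic of individual users, and a user's utility is proportional to the fraction admitted. Selective dropping was considered as a form of intervention in [4].

The rule we construct measures the marginal congestion cost $x$ of the traffic that a user offers, and admits a fraction $A(x)$ of that traffic. The curve $A$ is the same for all users and all networks. With $\rho\approx0.857$, we prove the following.

- If congestion is log-concave and users take congestion costs as given, every equilibrium attains a fraction $\rho$ of the benchmark (Proposition 5).
- At a single server with $n\ge2$ fully strategic users, pure Nash equilibria exist and each attains $\rho$ (Proposition 6). With independent private types the guarantee is $\rho-o(1)$ with high probability (Proposition 7).
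- At a single server, a dominant-strategy variant with reports attains $\rho-o(1)$ in expectation, however types are correlated (Proposition 8).
- No mechanism without payments guarantees more than $\rho$ in large single-server systems, even if it knows that types are i.i.d. with a given distribution (Proposition 9).

In the economics and computation literature, degraded service as a substitute for payment was studied by Hartline and Roughgarden [10]. For the geometric mean, also called Nash welfare, exact maximization can fail to be incentive compatible even in the Bayesian sense [15]. The closest guarantees concern goods in fixed supply. The truthful mechanism of Cole, Gkatzelis and Goel [11] discards resources and gives every user at least $1/e$ of its benchmark utility. Equilibria of the trading post attain half of the optimum [12]. Garg, Tao and Végh obtain $e^{-1/e}\approx0.692$ for competitive equilibria [13], and the same factor as an efficiency guarantee for envy-free assignments [14]. With money, a sharp ratio between second-best and first-best welfare was recently found for bilateral trade [16].

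In communication engineering, congestion prices lead price-taking users to the optimum [6], and strategic users to at least $3/4$ of the optimal sum of utilities [7]. Without payments, Shenker [8] studied service disciplines for selfish users, and Gai, Liu and Krishnamachari [5] designed a dropping policy for the M/M/1 game with power utilities. The idea of policing a user according to the congestion it causes appears in [9]. Our contribution is the optimal policing curve and the proof that no other mechanism has a better worst case. Table I compares the guarantees. The models differ, and the first row holds for each user separately.

**Table I.** Fraction of the optimal geometric mean guaranteed without payments.

| Scheme | Resource | Users' behavior | Guarantee |
|---|---|---|---|
| Partial allocation [11] | fixed supply | dominant strategies | $0.368$ |
| Trading post [12] | fixed supply | Nash equilibrium | $0.5$ |
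| Equal budgets [13] | fixed supply | price taking | $0.692$ |
| This work | log-concave congestion | price taking | $\rho\approx0.857$ |
| This work | single server | pure Nash equilibrium | $\rho$ |
| This work, with reports | single server | dominant strategies | $\rho-o(1)$, optimal as $n\to\infty$ |

Section II sets out the model. Section III constructs the rule and analyzes it in the abstract environment. Section IV treats strategic users in flow control and gives the converse. Section V concludes, and the longer proofs are in the appendices.

## II. Selective intervention for private information problems

There are $n\ge2$ users. User $i$ has a private type $t_i$ in a finite set $T_i$, and chooses an *offered rate* $d_i\in D_i=[0,d_i^{max}]$. The intervention device observes $d\in D=\times_iD_i$ and admits a fraction $a_i\in[0,1]$ of the traffic of user $i$. The *admitted rate* is $y_i=a_id_i$. The utilities of user $i$ and of the manager are

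$$U_i=a_i\,v_i(d_i,t_i)\,g_i(y),\qquad U_0=\Big(\prod_{i=1}^nU_i\Big)^{1/n}. \tag{1}$$

For example, a user produces frames at a fixed frequency and chooses their coding rate $d_i$. The device discards whole frames before they enter the network. Each delivered frame is worth $v_i$, discounted by the congestion factor $g_i$. We omit $t_i$ when it is fixed.

### A. Assumptions on utilities

**A1:** $v_i(\cdot,t_i)$ is continuous, concave and nondecreasing. It is zero at $0$ and positive elsewhere.

**A2:** The functions $g_i\ge0$ are known to the device. The set $Y\subseteq\mathbb R_+^n$ on which they are all positive is convex. On $Y$, the function $G=\sum_i\ln g_i$ is concave and differentiable, and $\pi_i=-\partial G/\partial y_i>0$.

**A3:** $\pi$ extends to a continuous map from $\mathbb R^n_+$ to $(0,\infty]^n$. If $y\notin Y$, some user has $y_i>0$ and $\pi_i(y)=\infty$.

We call $\pi_i$ the *price* of user $i$, although nothing is paid. It is the marginal harm caused by that user's traffic. Assumption A3 says that the price becomes infinite when a resource saturates.

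Assumptions A2 and A3 hold for random access, with $g_i=\prod_{j\ne i}(1-y_j)^+$. They also hold for networks of M/M/1 queues with fixed routes, where $1/g_i$ is the end-to-end delay. That delay is a sum of reciprocals of spare capacities, and so is log-convex.

### B. Rules, mechanisms and the benchmark

An *intervention rule* maps $d$ to $a$. Under a rule the users send no messages. A *coordination mechanism* may also exchange arbitrary messages with the users, randomize, and depend on the prior distribution of types.

Let $U_0^*(t)$ be the maximum of $U_0$ over $(a,d)$. By A1, $a_iv_i(d_i)\le v_i(a_id_i)$, so the benchmark requires no dropping. As in [1], $V_0=\mathbb E[U_0]$ is the manager's expected utility, and $V_0^{ME}=\mathbb E[U_0^*(t)]$ is its value with compliant users.

## III. An intervention rule that needs no information

### A. The admission curve

For $\theta\ge0$ let

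$$\psi(\theta)=\max_{x\ge0}\,[\ln(1+\theta x)-x]=\begin{cases}0,&\theta\le1,\\ \ln\theta-1+1/\theta,&\theta\ge1.\end{cases}$$

**Lemma 1.** *There is exactly one $\kappa\in(0.535,0.555)$ such that, with $\ell=\kappa-1-\ln\kappa$, the solution of*

$$h'(\theta)=\ell+\ln h(\theta)-\psi(\theta),\qquad h(0)=1, \tag{2}$$

*satisfies*

$$\kappa\Big(\theta+1+\frac1{4\theta}\Big)\le h(\theta)\le\kappa\Big(\theta+1+\frac1{3\theta}\Big)\qquad\text{for all }\theta\ge1. \tag{3}$$

*This solution has $0<h''\le h'/h$ everywhere, and $h''\ge1/(4\theta^3)$ for $\theta\ge1$. As $\theta$ runs from $0$ to $\infty$, the function $p=h'$ increases from $\ell$ to $\kappa$, and $\alpha=h-\theta h'$ decreases from $1$ to $\kappa$.*

*Proof:* See Appendix A. ∎

We define

$$\rho=e^{-\ell}=\kappa e^{1-\kappa}.$$

Lemma 1 gives $0.851<\rho<0.867$. Numerically, $\kappa\approx0.543$, $\ell\approx0.154$ and $\rho\approx0.857$.

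**Definition 1.** The *admission curve* is

$$A(x)=\begin{cases}1,&0\le x\le\ell,\\ \alpha(\theta),&x=p(\theta)/\alpha(\theta)\in(\ell,1),\\ \kappa/x,&x\ge1.\end{cases}$$

We write $B(x)=xA(x)$.

**Lemma 2.**

1. *$A$ is continuously differentiable. Its elasticity $xA'/A$ is nonincreasing and lies in $[-1,0]$. The function $B$ is concave, nondecreasing and at most $\kappa$.*
2. *$A(x)+\tau B(x)\le h(\tau)$ for all $x,\tau\ge0$. The function $1/A$ is convex, and each of its tangent lines is either $(1+\tau x)/h(\tau)$ for some $\tau\ge0$, or $x/\kappa$.*
3. *$x^3A''(x)\ge-2$ for $x\notin\{\ell,1\}$.*

*Proof:* See Appendix B. ∎

**Definition 2.** The *universal rule* responds to $d$ with the admission vector that satisfies

$$a_i=A\big(\pi_i(y)\,d_i\big),\qquad y_i=a_id_i,\qquad y\in Y. \tag{4}$$

**Lemma 3.** *Under A2 and A3, system (4) has exactly one solution for every $d$.*

*Proof:* Consider the map $y\mapsto\big(B(\pi_i(y)d_i)/\pi_i(y)\big)_i$, whose $i$-th component is $0$ when $\pi_i=\infty$. It is continuous from $D$ to $D$, so it has a fixed point. By A3 that point lies in $Y$.

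If $y$ and $y'$ are two solutions, concavity of $G$ gives $\sum_i(y_i-y_i')(\pi_i(y)-\pi_i(y'))\ge0$. Each term is nonpositive because $A$ is nonincreasing, so each term is zero. Equal prices give equal admitted rates. Hence $y=y'$. ∎

### B. Properties of the universal rule

At an outcome of the rule with all $d_i>0$, define the *regret* of user $i$ as

$$R_i=\max_{d_i'}\,[\ln v_i(d_i')-\pi_id_i']-[\ln(a_iv_i(d_i))-\pi_iy_i].$$

**Lemma 4.** *Under A1–A3, $\ln(U_0^*/U_0)\le\frac1n\sum_iR_i$.*

*Proof:* Let $d^*$ attain the benchmark without dropping. By concavity of $G$,

$$n\ln U_0^*\le\sum_i\ln v_i(d_i^*)+G(y)-\sum_i\pi_i(d_i^*-y_i)\le n\ln U_0+\sum_iR_i.\qquad∎$$

**Definition 3.** Let $\pi$ be the prices that the rule produces at $d$. The profile $d$ is an *$\varepsilon$-price-taking equilibrium* if

$$A(\pi_id_i)v_i(d_i)\ge e^{-\varepsilon}A(\pi_id_i')v_i(d_i')\qquad\text{for all }i\text{ and }d_i'\in D_i.$$

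For $\varepsilon=0$ we call it a price-taking equilibrium.

**Proposition 5.** *Under A1–A3, a price-taking equilibrium exists for every type profile. Every $\varepsilon$-price-taking equilibrium satisfies*

$$U_0\ge\rho\,e^{-\varepsilon-\sqrt{2\varepsilon}}\,U_0^*.$$

*Proof:* The function $A(\pi_id_i)v_i(d_i)$ is a nonnegative concave function divided by a positive convex one, so its maximizers form an interval. Map $y\in D$ to the set of admitted rates generated by these maximizers at the prices $\pi(y)$, with $y_i=0$ if $\pi_i=\infty$. This correspondence has nonempty convex values. It has a closed graph, by continuity and because admitted rates are at most $\kappa/\pi_i$. Kakutani's theorem gives a fixed point, which lies in $Y$ by A3. This proves existence.

For the bound, fix a user and rescale its rate so that its price is $1$. Let $M=\max_xA(x)v(x)$. The concave function $v$ lies below the differentiable function $M/A$ and touches it. It therefore lies below the tangent at the point of contact. Let $x$ be the user's action, so that $A(x)v(x)\ge e^{-\varepsilon}M$.

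If the tangent is $x'\mapsto Mx'/\kappa$, then

$$R_i\le-\ln\kappa-1+\varepsilon+B(x)\le\ell+\varepsilon.$$

Otherwise the tangent is $x'\mapsto M(1+\tau x')/h(\tau)$, and (2) gives

$$R_i\le\psi(\tau)-\ln h(\tau)+\varepsilon+B(x)=\ell+\varepsilon+B(x)-h'(\tau).$$

In this case $A(x)+\tau B(x)\ge e^{-\varepsilon}h(\tau)$. Lemma 2 and the bound $h''\le1/h$ then give, for every $w>0$,

$$wB(x)\le h(\tau+w)-e^{-\varepsilon}h(\tau)\le wh'(\tau)+\frac{w^2}{2h(\tau)}+\varepsilon h(\tau).$$

Dividing by $w$ and optimizing over $w$ yields $B(x)-h'(\tau)\le\sqrt{2\varepsilon}$. Lemma 4 completes the proof. ∎

*Interpretation:* A user that values delivery far more than quality stays where little is dropped. A user that values throughput accepts more dropping in exchange for a higher admitted rate. Dropping thus sorts the users, at a cost. Equation (2) makes the worst-case sum of this cost and the remaining misallocation the same at every point of the curve.

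## IV. Application to flow control

### A. Formulation of the flow control problem

The users share one server of capacity $\mu$, and $D_i=[0,\mu]$. As in [1], the delay is the reciprocal of the spare capacity, and the device may send traffic of its own at a rate $d_0\ge0$. Thus

$$U_i=a_i\,v_i(d_i,t_i)\,s,\qquad s=\Big(\mu-d_0-\sum_ja_jd_j\Big)^+. \tag{5}$$

We assume A1 throughout this section. With $a_i=1$ and $v_i=d_i^{t_i}$, (5) is the utility of [1] whenever the queue is stable. Assumption A1 covers the exponents $0<t_i\le1$, which include those used in the computations of [1].

The universal rule sets $d_0=0$. Every user has price $n/s$, so the rule reads

$$a_i=A(nd_i/s),\qquad s\Big(1+\frac1n\sum_jB(nd_j/s)\Big)=\mu. \tag{6}$$

It depends only on $\mu$ and the offered rates. Whatever the users do, $s\ge\mu/(1+\kappa)$.

### B. The complete information game

Here each user accounts for its effect on the delay, on its own admission probability and on those of the others. The guarantee survives with no error term.

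**Proposition 6.** *For every $n\ge2$ and all valuations satisfying A1, the game defined by (5) and (6) has a pure Nash equilibrium. Every pure Nash equilibrium satisfies $U_0\ge\rho\,U_0^*$.*

*Proof:* See Appendix C. ∎

### C. The Bayesian game

Now each user knows only its own type when it chooses its rate.

**Proposition 7.** *Let types be independent, with valuations satisfying A1. Under (6) a Bayesian Nash equilibrium exists in mixed strategies. There is $\delta_n=O((\ln n/n)^{1/4})$, depending only on $n$, such that in every such equilibrium*

$$U_0\ge\rho\,e^{-\delta_n}\,U_0^*(t)\quad\text{with probability at least }1-2/n^4.$$

*If each $v_i(\mu,t_i)$ varies with $t_i$ by a factor of at most $K$, then $V_0\ge\rho\,e^{-\delta_n}(1-8K/n^3)\,V_0^{ME}$.*

*Proof:* See Appendix D. ∎

With correlated types, users may be unable to predict the load. Reports remove this difficulty. The construction uses the random rounding idea of Goldberg and Hartline [17].

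**Proposition 8.** *For valuations satisfying A1 there is a randomized direct mechanism, independent of the prior, in which honesty and obedience are dominant. At every type profile it satisfies*

$$\mathbb E[U_0]\ge\rho\,(1-6/\sqrt n)\,U_0^*(t).$$

*Proof:* See Appendix E. ∎

### D. The limit of all coordination mechanisms

A *population* consists of a finite set of valuations on $[0,\infty)$ satisfying A1, a distribution on this set, and a capacity per user $c>0$. Its $n$-user system has i.i.d. types and $\mu=cn$.

**Proposition 9.** *For every $\varepsilon>0$ there is a population such that, for all sufficiently large $n$, every Bayesian Nash equilibrium of every coordination mechanism for (5) satisfies*

$$V_0\le(\rho+\varepsilon)\,V_0^{ME}.$$

*This remains true if the device can dictate the users' rates.*

*Proof:* See Appendix F. ∎

**Corollary 10.** *The infimum over populations of $\liminf_{n\to\infty}V_0/V_0^{ME}$ equals $\rho$ in both of the following cases:*

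1. *the manager knows the population, and chooses the best mechanism and its best equilibrium;*
2. *the manager uses the universal rule, and the users play its worst equilibrium.*

*Proof:* The first value is at least the second, and at most $\rho$ by Proposition 9. For $\mu\ge1$, concavity gives $v(1)\le v(\mu)\le\mu v(1)$, so $K=O(n)$ in a fixed population. By Proposition 7 the second value is at least $\rho$. ∎

### E. Results

The numerical values in this subsection are illustrations and are not used in the proofs. Table II lists some points of the admission curve.

**Table II.** The admission curve.

| $x$ | $\le0.154$ | $0.244$ | $0.436$ | $0.700$ | $1$ |
|---|---|---|---|---|---|
| $A(x)$ | $1$ | $0.980$ | $0.874$ | $0.714$ | $0.543$ |

Consider the valuations used in [1], with half of the users having $v=d^{0.1}$ and half having $v=d$. A price-taking user with $v=d^t$ chooses a point where the elasticity of $A$ is $-t$. The low type therefore chooses $x\approx0.244$, and the high type chooses $x\ge1$. The manager obtains about $0.90$ of the benchmark.

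The best common rate, which is what the a priori mechanism of [1] aims to enforce, gives about $0.81$ and must be tuned to the type distribution. Without intervention the fraction tends to $0$ as $n$ grows.

## V. Conclusion

For large single-server systems with concave valuations and selective dropping, the worst-case fraction of the benchmark that survives private information is exactly $\rho\approx0.857$. With i.i.d. types, one fixed admission curve attains it without reports, priors or payments. The same curve guarantees $\rho$ in every pure Nash equilibrium at a single server, and in every price-taking equilibrium of a network with log-concave congestion. Unlike the mechanisms of [1], it intervenes in equilibrium.

Our guarantees under private information are asymptotic. We have not determined the best guarantee for a fixed small number of privately informed users, for strategic users in general networks, or for a device that can only add traffic.

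## Appendix A: Proof of Lemma 1

For $\kappa\in[0.535,0.555]$, let $h$ be the maximal positive solution of (2). It is increasing on $[0,1]$.

*Barriers.* For $\theta\ge1$ put $z=1/\theta$ and $h_c=\kappa(\theta+1+c/\theta)$. Then

$$h_c'-(\ell+\ln h_c-\psi)=z-\kappa cz^2-\ln(1+z+cz^2).$$

The right side vanishes at $z=0$, and its derivative in $z$ is

$$z\Big[\frac{1-2c+cz}{1+z+cz^2}-2\kappa c\Big].$$

For $c=1/3$ the bracket is at most $(1-2\kappa)/3<0$. For $c=1/4$ it equals $1/(2+z)-\kappa/2>0$. Hence a solution that is ever strictly above $h_{1/3}$ stays above it, and one that is ever strictly below $h_{1/4}$ stays below it. The two corresponding sets of values of $\kappa$ are disjoint and relatively open.

*Shooting.* At $\kappa=0.555$ we have $\ell<0.1438$. From $\ln h\le h-1$ we get

$$h(1)\le1+(e-1)\ell<1.248<9\kappa/4=h_{1/4}(1).$$

At $\kappa=0.535$ we have $\ell>0.16$. If $h(1)<1.25$, then $\ln h\ge0.89(h-1)$ on $[0,1]$, which gives

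$$h(1)\ge1+0.16\,(e^{0.89}-1)/0.89>1.25,$$

a contradiction. So $h(1)\ge1.25>7\kappa/3=h_{1/3}(1)$.

Both sets are therefore nonempty. By connectedness some $\kappa$ lies in neither, and its solution is global and satisfies (3). This $\kappa$ is unique: a larger $\kappa$ gives a smaller $\ell$, hence a smaller solution, whereas (3) requires $h/\theta\to\kappa$.

*Convexity.* Differentiating (2) gives $h''=h'/h-\psi'$. Thus $h''\le h'/h$, and $h''>0$ on $[0,1]$. For $\theta>1$ we have $\psi''+\psi'^2=\theta^{-4}$. A second differentiation shows that $Z=\theta^3h''$ satisfies

$$\theta Z'=Z\Big(1+\frac2\theta+\frac\theta h-\theta h''\Big)-1. \tag{7}$$

If $Z$ ever vanished, it would be negative from then on. The function $h-\kappa(\theta+1)$ would then be eventually concave. By (3) it is also positive and tends to $0$, which is impossible. Hence $Z>0$.

By (3), $\theta/h\le2\theta/(\theta+1)$, so the factor multiplying $Z$ in (7) is at most $4$. Thus $\theta Z'\le4Z-1$. If $Z$ were below $1/4$ at some point, it would eventually become negative. So $Z\ge1/4$.

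*Limits.* By (2) and (3),

$$p=\kappa+\ln\frac{h}{\kappa\theta}-\frac1\theta=\kappa+O(\theta^{-2}),\qquad\alpha=h-\theta p=\kappa+O(\theta^{-1}).$$

Finally, $p(0)=\ell$, $\alpha(0)=1$, $p'=h''$ and $\alpha'=-\theta h''$. ∎

For later use, put $r=p/h$, so that $\theta r\le1$. From $h''=r-\psi'$ we obtain

$$\frac{\theta\alpha}{h}=1-\theta^2h''\le1-\frac1{4\theta}\qquad(\theta\ge1). \tag{8}$$

## Appendix B: Proof of Lemma 2

On $(\ell,1)$ we have $\mathrm dx/\mathrm d\theta=hh''/\alpha^2>0$. Therefore

$$B'=\frac{\alpha^2}h,\qquad A'=-\frac{\theta\alpha^2}h,\qquad\frac{xA'}A=-\frac{\theta p}h=\frac\alpha h-1. \tag{9}$$

Both $\alpha^2/h$ and $\alpha/h$ decrease from $1$ to $0$. The derivatives thus match those of the outer pieces at $x=\ell$ and $x=1$. This proves part 1.

Convexity of $h$ gives $\alpha(\theta)+\tau p(\theta)\le h(\tau)$, with equality at $\tau=\theta$. Taking $\theta=0$ and $\theta\to\infty$ gives $1+\ell\tau\le h(\tau)$ and $\kappa(1+\tau)\le h(\tau)$, which cover the outer pieces. Hence

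$$\frac1{A(x)}=\sup_{\tau\ge0}\frac{1+\tau x}{h(\tau)}.$$

The supremum is attained when $x<1$, and equals $x/\kappa$ when $x\ge1$. This proves part 2.

Part 3 is immediate on the outer pieces. On $(\ell,1)$, use $(\theta/h)'=\alpha/h^2$ and $\alpha'\le0$ in (9) to get

$$-x^3A''\le\frac{\alpha^2r^3}{h''}.$$

For $\theta\le1$ the right side equals $\alpha^2r^2\le1$. For $\theta\ge1$, Lemma 1 and (8) bound it by $4(\theta\alpha/h)^2p^2\,\theta r\le4\kappa^2<2$. ∎

## Appendix C: Proof of Proposition 6

A strategic user holds back slightly, because it suffers from its own congestion. The following lemma will show that this does not increase its regret.

**Lemma 11.** *Let $\bar\tau(\theta)=(2\theta+h(\theta))/(2-p(\theta))$. If $0\le\theta\le\tau\le\bar\tau(\theta)$, then*

$$\psi(\tau)-\ln\big(\alpha(\theta)+\tau p(\theta)\big)+p(\theta)\le\ell.$$

*Proof:* By (2), the claim is equivalent to

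$$\ln\big(1+r(\theta)(\tau-\theta)\big)-\psi(\tau)+\psi(\theta)\ge0. \tag{10}$$

Suppose first that $\theta\ge1$. Put $z=1/\theta$, $x=p/\alpha$, $w_0=x+z=h/(\theta\alpha)$ and $\varphi(w)=w-\ln w$. The left side of (10) equals $\varphi(w_0)-\varphi(x+1/\tau)$.

By (8), $w_0>1$. The function $\varphi$ is convex and $\varphi(1/w_0)\le\varphi(w_0)$. It therefore suffices to show that $x+1/\tau\ge1/w_0$, that is, $z-1/\tau\le w_0-1/w_0$. Again by (8),

$$w_0-\frac1{w_0}\ge\frac1{1-z/4}-\Big(1-\frac z4\Big)\ge\frac z2+\frac{z^2}{16}.$$

So we need $\theta/\tau\ge1/2-z/16$. By (3) and $p<\kappa<0.555$,

$$\frac\theta\tau\ge\frac{2-p}{2+h/\theta}\ge\frac{1.445}{2.555+0.74z}.$$

The product $(2.555+0.74z)(1/2-z/16)$ is increasing on $[0,1]$, and is less than $1.442$ at $z=1$. This proves (10) for $\theta\ge1$.

Now let $\theta<1$. If $\tau\le1$, (10) is immediate, so assume $\tau>1$. The function $\bar\tau$ is increasing. Hence at every $\vartheta\in[\theta,1]$, with $h$ and $p$ evaluated at $\vartheta$,

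$$\tau-\vartheta\le\bar\tau(\vartheta)-\vartheta=\frac{h+\vartheta p}{2-p}\le\frac h{1-p}.$$

On $[0,1]$ we have $r'=r(1-p)/h$. It follows that $r(\vartheta)(\tau-\vartheta)$ is nonincreasing on $[\theta,1]$. Inequality (10) at $\theta$ thus follows from (10) at $1$. ∎

**Step 1: the problem faced by one user.** Fix $i$ and $d_{-i}$. Put $u=1/s$, $x=nd_iu$ and $x_j=nd_ju$. Equation (6) becomes

$$B(x)=H(u),\qquad H(u)=n(\mu u-1)-\sum_{j\ne i}B(nd_ju).$$

The function $H$ is convex and continuously differentiable. Since $x_jB'(x_j)\le B(x_j)$, we have $uH'(u)\ge n+H(u)$. So $u$ is a nondecreasing, continuously differentiable function of $x$, and

$$\frac{\mathrm d\ln u}{\mathrm dx}=\gamma B'(x),\qquad 0<\gamma=\frac1{uH'(u)}\le\frac1{n+B(x)}. \tag{11}$$

The elasticity of $d_i=x/(nu)$ with respect to $x$ is $1-\gamma xB'>0$. Thus $x$ is an increasing, continuously differentiable function of $d_i$.

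The user's payoff is $v_i(d_i)/\Phi(d_i)$, where $\Phi=u/A(x)$. For $x\ge1$, $u$ is constant and $\Phi$ is proportional to $d_i$.

For $x<1$, let $(\theta,\alpha,p,h)$ be the values associated with $x$ in Definition 1. When $x\le\ell$ we take them to be $(0,1,x,1)$, and (9) still holds. By (9) and (11),

$$\frac{d_i\Phi'}{\Phi}=\frac{\gamma xB'-xA'/A}{1-\gamma xB'}=\frac{\tau x}{1+\tau x},\qquad\text{where }\ \tau=\frac{\theta+\gamma\alpha}{1-2\gamma p}. \tag{12}$$

Since $\gamma\le1/(2+p)$,

$$\theta\le\tau\le\frac{2\theta+h}{2-p}. \tag{13}$$

**Step 2: the guarantee.** At a Nash equilibrium $d_i>0$, and $v_i\le v_i(d_i)\Phi/\Phi(d_i)$ with equality at $d_i$. By concavity, $v_i$ lies below the tangent of the right side at $d_i$.

If $x\ge1$, this says that $v_i(d_i')\le v_i(d_i)d_i'/d_i$. Hence $R_i\le\kappa-1-\ln\kappa=\ell$.

If $x<1$, it says that $v_i(d_i')\le v_i(d_i)(1+\tau\pi_id_i')/(1+\tau x)$, where $\pi_i=nu$ is the equilibrium price. Hence

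$$R_i\le\psi(\tau)-\ln(\alpha+\tau p)+p.$$

For $x\le\ell$, (13) gives $\tau<1$, so $R_i\le p\le\ell$. For $\ell<x<1$, (13) and Lemma 11 give $R_i\le\ell$. Lemma 4 now yields $U_0\ge\rho U_0^*$.

**Step 3: existence.** We show that $\Phi$ is convex. Put $k=n\tau u$ for $x<1$ and $k=\infty$ for $x\ge1$, so that $\Phi'/\Phi=1/(d_i+1/k)$. For $x<1$, (11) and (12) give

$$\frac kn=\frac{\theta\,(uH'-1)+(\theta+\alpha)}{H'-2H/u}.$$

The numerator is positive and nondecreasing in $x$. Indeed, $uH'\ge2$ is nondecreasing, and the derivative of $\theta+\alpha$ in $\theta$ is $1-\theta h''\ge1-\theta r\ge0$.

The denominator is positive and equals

$$-n\mu+\frac{2n}u+\sum_{j\ne i}nd_j\big[A(x_j)-x_jA'(x_j)\big].$$

It is continuous. Except at finitely many points, its derivative in $u$ is $-u^{-2}\big(2n+\sum_{j\ne i}x_j^3A''(x_j)\big)$, which is negative by Lemma 2.

So $k$ is nondecreasing in $d_i$. Integrating $\Phi'/\Phi$ from $d_i$ to $d_i'$, in either direction, gives

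$$\Phi(d_i')\ge\Phi(d_i)\,\frac{d_i'+1/k(d_i)}{d_i+1/k(d_i)}.$$

Thus $\Phi$ lies above its tangents and is convex. Each payoff $v_i/\Phi$ is therefore quasi-concave in $d_i$, and it is continuous in $d$. A game with such payoffs on compact intervals has a pure Nash equilibrium, by Kakutani's theorem. ∎

## Appendix D: Proof of Proposition 7

Treat each type as a player. There are finitely many players, with compact action sets and continuous payoffs, so a mixed equilibrium exists [19].

Fix an equilibrium. The actions $d_1,\dots,d_n$ are independent. By (11), changing one of them changes $\ln s$ by at most $1/n$. Put $\bar s=\exp\mathbb E[\ln s]$ and $\zeta=|\ln(s/\bar s)|$. The bounded differences inequality [20] gives

$$\Pr(\zeta>w)\le2e^{-2nw^2}\qquad(w>0), \tag{14}$$

and therefore $\mathbb E[e^{2\zeta}]=1+O(n^{-1/2})$. All implied constants in this proof are absolute.

Suppose that user $i$ plays a fixed $d_i'$, and let $s'$ be the resulting spare capacity. Then $|\ln(s'/\bar s)|\le\zeta+1/n$. The elasticity of $A$ lies in $[-1,0]$, so $s'A(nd_i'/s')$ is within a factor $e^{2\zeta+2/n}$ of $\bar sA(nd_i'/\bar s)$. The law of $d_{-i}$ does not depend on $t_i$. Hence the expected payoff from $d_i'$ is

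$$v_i(d_i',t_i)\,\bar s\,A(nd_i'/\bar s)\,e^{O(n^{-1/2})},$$

uniformly in $d_i'$ and $t_i$.

Every best response thus maximizes $A(nd_i/\bar s)v_i(d_i)$ up to a factor $e^{O(n^{-1/2})}$. Replacing $\bar s$ by the realized $s$ costs a further factor of at most $e^{2\zeta}$. Almost surely, then, the realized profile is an $\varepsilon$-price-taking equilibrium with $\varepsilon=2\zeta+O(n^{-1/2})$. The first bound follows from Proposition 5 and from (14) with $w=\sqrt{2\ln n/n}$.

For the second bound, let $m(t)=\mu\prod_iv_i(\mu,t_i)^{1/n}$. Clearly $U_0^*\le m$, and the rates $d_i=\mu/(2n)$ show that $U_0^*\ge m/(4n)$. So $U_0^*(t)\le4nKV_0^{ME}$ for all $t$. An event of probability at most $2/n^4$ therefore carries at most a fraction $8K/n^3$ of $V_0^{ME}$. ∎

## Appendix E: Proof of Proposition 8

We may assume $n>36$, since otherwise blocking all users meets the bound.

*The clearing capacity.* Given the reports and a number $s>0$, let $d_i(s)$ be the least maximizer of $A(nd_i/s)v_i(d_i)$. Let $y_i(s)=d_i(s)A(nd_i(s)/s)$, which is at most $\kappa s/n$.

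The elasticity of $A$ is nonincreasing, so $\ln A(nd_i/s)$ has increasing differences in $(d_i,s)$. Hence $d_i(s)$ is nondecreasing. So is $y_i(s)$, because $d_iA(nd_i/s)$ is nondecreasing in both variables. Define

$$s^*=\sup\Big\{s:\ s+\sum_iy_i(s)\le\mu\Big\}\in[\mu/2,\mu].$$

The left and right limits of $d_i(s)$ at $s^*$ are maximizers at $s^*$, as are all points between them. By the intermediate value theorem, some choice of maximizers has total admitted rate $\mu-s^*$. This choice is a price-taking equilibrium for the reported valuations. Since the $y_j$ are nondecreasing and lie in $[0,\mu/n]$ for $s\le\mu$, changing one report moves $s^*$ by at most $\mu/n$.

*The mechanism.* Draw a uniformly shifted grid of mesh $\mu/\sqrt n$. Let $\hat s>0$ be the largest grid point strictly below $s^*$. Call user $i$ *pivotal* if, given the grid and the other reports, $\hat s$ is not the same for all reports of $i$.

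The device recommends $d_i(\hat s)$ to each user. It sets $a_i=0$ for users who are pivotal or disobey, and $a_i=A(nd_i/\hat s)$ for the others. It then chooses $d_0$ so that the spare capacity is exactly $\hat s$. This is possible because $\hat s<s^*$.

*Incentives.* Whether a user is pivotal does not depend on its own report. A pivotal user gets $0$ whatever it does. Any other user can get at most $\hat s\max_{d_i}A(nd_i/\hat s)v_i(d_i)$, and honesty with obedience attains this value.

*Efficiency.* Some user is pivotal only if a grid point lies within $\mu/n$ of $s^*$. This has probability at most $2/\sqrt n$. Otherwise, by Lemma 2, every user obtains at least $(\hat s/s^*)^2\ge1-4/\sqrt n$ times its utility in the price-taking equilibrium. Proposition 5 gives the bound. ∎

## Appendix F: Proof of Proposition 9

**Step 1: the hard distribution.** Let $\tau$ have density

$$f(\tau)=f(0)\exp\Big(-\int_0^\tau\frac{\mathrm d\theta}{h(\theta)}\Big),\qquad\tau>0.$$

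Since $h(\theta)\le1+\kappa\theta$, we have $f(\tau)\le f(0)(1+\kappa\tau)^{-1/\kappa}$. So $f$ can be normalized, $\tau f(\tau)\to0$, and $\mathbb E|\ln\tau|<\infty$. Put $S=\mathbb E[h'(\tau)]\in(0,1)$.

For every Lipschitz function $V$ on $[0,\infty)$, integrating $(fV)'=fV'-fV/h$ gives $\mathbb E[V/h]=\mathbb E[V']+f(0)V(0)$. The choice $V=h$ shows that $f(0)=1-S$. Thus

$$\mathbb E[V(\tau)/h(\tau)]=\mathbb E[V'(\tau)]+(1-S)V(0). \tag{15}$$

Next, $(\tau fh')'=fh'-\tau f\psi'$ and $\tau\psi'=(1-1/\tau)^+$. Integrating this identity, and then taking expectations in (2), we obtain

$$\mathbb E[(1-1/\tau)^+]=S,\qquad\mathbb E[\ln h(\tau)]=L-\ell,\qquad\text{where }L=\mathbb E[\ln\max(1,\tau)]. \tag{16}$$

Fix $\delta>0$ with $1/\delta$ an integer. A user's type is distributed as $t=\min(\delta\lceil\tau/\delta\rceil,1/\delta)$, and its valuation is

$$v(d,t)=\min(d/\delta,1)+td.$$

The capacity is $\mu=(1+S)n$. This defines a population. Let $P_{\min}>0$ be its smallest type probability.

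**Step 2: the benchmark.** Give type $t$ the rate $\delta+(1-1/t)^+$ and drop nothing. Its valuation is then at least $\max(1,t)$. By the law of large numbers,

$$\liminf_{n\to\infty}\frac{V_0^{ME}}n\ge e^{\mathbb E[\ln\max(1,t)]}\Big(1+S-\delta-\mathbb E[(1-1/t)^+]\Big). \tag{17}$$

By (16) and dominated convergence, the right side tends to $e^L$ as $\delta\to0$.

**Step 3: the incentive constraints.** Fix any equilibrium of any mechanism, and put $\sigma=s/n\in[0,2]$. Define

$$b_i(t)=\mathbb E[\sigma a_i\min(d_i/\delta,1)\mid t_i=t],\qquad q_i(t)=\mathbb E[\sigma y_i\mid t_i=t],$$

$$W_i(\tau)=\max_{t'}\,[b_i(t')+\tau q_i(t')].$$

Any type can copy the whole strategy of any other type. Since types are independent, equilibrium implies

$$\mathbb E[U_i/n\mid t_i=t]=b_i(t)+tq_i(t)=W_i(t).$$

So $q_i(t)$ is a subgradient of the convex function $W_i$ at $t$, and $q_i$ is nondecreasing.

Let $t$ be obtained from $\tau$ as in Step 1. Either $\tau\le t$, or $t$ is the highest type. In both cases $W_i'(\tau)\le q_i(t)$ almost surely. Also $W_i(\tau)\ge\min(1,\tau/t)\,W_i(t)$, because $b_i,q_i\ge0$. Define the weights

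$$\omega(t)=\mathbb E\big[\min(1,\tau/t)/h(\tau)\mid t\big]\in(0,1].$$

Then (15) gives

$$\mathbb E[\omega(t_i)U_i/n]\le\mathbb E[\sigma y_i]+(1-S)\max_t\mathbb E[\sigma\mid t_i=t]. \tag{18}$$

**Step 4: averaging over users.** We use the familiar fact that few independent users can influence a common outcome; see [18]. The variables $\mathbb E[\sigma\mid t_i]-\mathbb E[\sigma]$ are projections of $\sigma$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $\operatorname{Var}\sigma\le1$. By the Cauchy–Schwarz inequality,

$$\frac1n\sum_i\max_t\mathbb E[\sigma\mid t_i=t]\le\mathbb E[\sigma]+(nP_{\min})^{-1/2}.$$

Whenever $\sigma>0$ we have $\frac1n\sum_iy_i\le1+S-\sigma$. Put $X=n^{-2}\sum_i\omega(t_i)U_i$. Averaging (18) over $i$ yields

$$\mathbb E[X]\le\mathbb E[\sigma(2-\sigma)]+(nP_{\min})^{-1/2}\le1+(nP_{\min})^{-1/2}. \tag{19}$$

Moreover, $0\le X\le2(1+2/\delta)$ at every outcome.

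**Step 5: the geometric mean.** By the inequality of arithmetic and geometric means,

$$U_0/n\le X\prod_i\omega(t_i)^{-1/n}.$$

The product does not depend on the mechanism. It is bounded, and converges in $L^1$ to $e^{-\mathbb E[\ln\omega(t)]}$. Since $t\le\tau+\delta$, Jensen's inequality and (16) give

$$-\mathbb E[\ln\omega(t)]\le L-\ell+\mathbb E[\ln(1+\delta/\tau)].$$

Combining this with (19) and the bound on $X$, we obtain

$$V_0/n\le\rho\,e^{L}\,e^{\mathbb E[\ln(1+\delta/\tau)]}+o(1)\qquad(n\to\infty),$$

uniformly over mechanisms and equilibria. As $\delta\to0$, $\mathbb E[\ln(1+\delta/\tau)]\to0$. Comparison with (17), for a sufficiently small $\delta$, proves the proposition. The argument used only the possibility of imitating another type, so it also applies when the device dictates the rates. ∎
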